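\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1.3in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dn}[1]{\|#1\|^*_{\cC}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
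\DeclareMathOperator{\vertices}{vert}
\DeclareMathOperator{\faces}{faces}

\title{Exact Calculus of the Facial Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an explicit formula for the facial distance of every polytope in every
norm, in terms of the facet-exposing directions at its simple faces. The formula
replaces a lower bound of Pe\~na and Wirth with an identity, extends their
product rule to arbitrary norms, and yields a rule for Minkowski sums. In
particular, we determine the facial distances of the spanning tree and perfect
matching polytopes of the complete graph up to lower-order terms.
\end{abstract}

\section{Introduction}

Linear convergence of Frank--Wolfe methods over a polytope $\cC$ is governed by
the \emph{facial distance} $\Phi(\cC)$, also known as the \emph{pyramidal
width}~\cite{LJ,PR}. For instance, if $f$ is $L$-smooth and $\mu$-strongly
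convex, then the away-step method for $\min_{x\in\cC}f(x)$ satisfies
\[
f(x^{(t)})-\min_{x\in\cC}f(x)=
O\left(\exp\left(-c\cdot\frac{\mu}{L}\cdot
\frac{\Phi(\cC)^2}{\diam(\cC)^2}\cdot t\right)\right)
\]
for an absolute constant $c>0$. Using such a rate requires knowing $\Phi(\cC)$,
whose definition involves a convex optimization problem for each face of $\cC$.

The values for the simplex, the cube, and the $\ell_1$ ball are well
known~\cite{LJ,PR,PW}. Iommazzo et al.~\cite{IMCWP} treated Euclidean products.
Pe\~na and Wirth~\cite{PW} then gave three calculus rules: an identity for
products under norms that are monotone functions of block norms, two-sided
estimates for nonsingular linear images, and the bound
\begin{equation}\label{eq.PW}
\frac{1}{\Phi(\cC)}\le\max_{G\in\faces(\cC)}
\Big\|\sum_{j\in I(G)}\frac{a_j}{\sigma_j}\Big\|^*.
\end{equation}
See \cite[Theorem 4.1]{PW} and its precursor \cite[Theorem 4.3]{WPP}. Here
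$I(G)$ indexes the facets that contain $G$, the direction $a_j$ exposes the
$j$-th facet, and the gap $\sigma_j$ is the least positive slack of that facet at
a vertex. They applied~\eqref{eq.PW} to the Birkhoff polytope. Subsequently Deza,
Mart\'inez-Rubio, Pe\~na, and Wirth~\cite{DMPW} found the exact Euclidean value
for that polytope by a direct argument. They also proved that the regular simplex
maximizes the Euclidean ratio $\Phi(\cC)/\diam(\cC)$ in each dimension.

Our main result is that a modification of~\eqref{eq.PW} holds with equality for
every polytope and every norm:
\begin{equation}\label{eq.intro}
\frac{1}{\Phi(\cC)}=\max_{G\text{ simple}}
\Big\|\sum_{j\in I(G)}\frac{a_j}{\sigma_j(G)}\Big\|^*_{\cC}.
\end{equation}
The dual norm is now taken along the affine hull of $\cC$, and each gap is
measured on the intersection of the other facets through $G$. The main change is
that only \emph{simple} faces appear, that is, faces of codimension $k$ that lie
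in exactly $k$ facets. All other faces can be ignored, although they can
make~\eqref{eq.PW} lose a factor exponential in the dimension.

From~\eqref{eq.intro} we obtain a product rule with no assumption on the norm, an
exact rule for nonsingular linear images, and superadditivity of $\Phi$ on
polytopes with a common normal fan. We also show that the spanning tree and
perfect matching polytopes of $K_n$ have Euclidean facial distances asymptotic to
$6/n^2$ and $12\sqrt5/n^2$ respectively. For these two polytopes \eqref{eq.PW}
gives only exponentially small bounds. For the first one, the general estimate
for integral base polytopes in \cite[Theorem 11]{GMP} is of order $n^{-3}$.

Section~\ref{sec.prelim} fixes notation, and Section~\ref{sec.facet}
proves~\eqref{eq.intro}. Section~\ref{sec.product} and Section~\ref{sec.linear}
derive the other rules, and Section~\ref{sec.examples} works out examples.
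Section~\ref{sec.upper} uses the same tools to bound $\Phi(\cC)/\diam(\cC)$ from
above in non-Euclidean norms.

\section{Preliminaries}\label{sec.prelim}

Fix any norm $\|\cdot\|$ on $\R^n$ and a polytope $\cC\subseteq\R^n$ of positive
dimension. We follow the notation of~\cite{PW}: $\vertices(\cC)$ is the vertex
set, $\faces(\cC)$ is the set of nonempty faces, including $\cC$, and
$\cC[G]:=\conv(\vertices(\cC)\setminus G)$ for a proper face $G$. Also,
$[k]:=\{1,\dots,k\}$ and $\one_S$ is the indicator vector of a set $S$.

\begin{definition}[facial distance]
For $F\in\faces(\cC)$ let
\[
\Phi(F,\cC):=\min_{G\in\faces(F),\;G\ne\cC}\dist(G,\cC[G]),
\qquad\text{and let}\quad\Phi(\cC):=\Phi(\cC,\cC).
\]
\end{definition}

Let $\lin(\cC)$ be the linear span of $\cC-\cC$. A \emph{direction} is a linear
functional on $\lin(\cC)$. We represent directions by vectors in $\R^n$ and
identify two vectors whose difference is orthogonal to $\lin(\cC)$. The norm of a
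direction is
\[
\dn{a}:=\max\{\ip{a}{u}\mid u\in\lin(\cC),\ \|u\|\le1\}\le\|a\|^*.
\]
In the Euclidean case this is the length of the projection of $a$ onto
$\lin(\cC)$.

\begin{definition}[height]
The \emph{height} of $x\in\aff(\cC)$ in the direction $a$ is
$h_a(x):=\ip{a}{x}-\min_{y\in\cC}\ip{a}{y}$. For $G\in\faces(\cC)$ let
\begin{align*}
N(G)&:=\{a\mid h_a=0\text{ on }G\},\\
Q(G)&:=\{a\in N(G)\mid h_a(v)\ge1\text{ for all }v\in\vertices(\cC)\setminus G\}.
\end{align*}
\end{definition}

Both sets are polyhedra, and $N(\cC)=Q(\cC)=\{0\}$. Part (a) of the next lemma is
\cite[Lemma 3.3]{PW}, which adapts \cite[Lemma 4.3]{IMCWP}. Part (b) is standard
duality and is also used in~\cite{PW}.

\begin{lemma}\label{lem.basic}
\begin{itemize}
\item[(a)] For every face $F$,
$\;\Phi(F,\cC)=\min_{G\in\faces(F),\,G\ne\cC}\dist(\aff(G),\cC[G])$.
\item[(b)] For every proper face $G$,
$\;1/\dist(\aff(G),\cC[G])=\min_{a\in Q(G)}\dn{a}$.
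\end{itemize}
\end{lemma}
\begin{proof}[Proof of (b)]
Let $\delta>0$ be the distance in question. If $a\in Q(G)$, $p\in\aff(G)$, and
$q\in\cC[G]$, then $1\le\ip{a}{q-p}\le\dn{a}\|q-p\|$. Thus $\dn{a}\ge1/\delta$.
Conversely, separate $\cC[G]-\aff(G)$ from the open ball of radius $\delta$ in
$\lin(\cC)$. This gives $a$ with $\dn{a}=1/\delta$ and $\ip{a}{q-p}\ge1$ for all
such $p,q$. Since $a$ is bounded above on $\aff(G)$, it is constant there. Hence
$a\in Q(G)$.
\end{proof}

\section{Facet-exposing directions}\label{sec.facet}

Theorem~\ref{thm.main} below is the precise form of~\eqref{eq.intro}. Let
$F_1,\dots,F_m$ be the facets of $\cC$. For each $j$ choose a direction $a_j$
whose height function $h_j:=h_{a_j}$ satisfies $F_j=\{x\in\cC\mid h_j(x)=0\}$.
Put
\[
\sigma_j:=\min\{h_j(v)\mid v\in\vertices(\cC)\setminus F_j\},
\qquad I(G):=\{j\mid G\subseteq F_j\}.
\]

\begin{definition}[simple face, local gap]
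A face $G$ is \emph{simple} if $|I(G)|=\dim(\cC)-\dim(G)$, or equivalently if the
directions $a_j$, $j\in I(G)$, are linearly independent. Let $\cS(\cC)$ be the
set of simple faces. For $G\in\cS(\cC)$ and $j\in I(G)$ the \emph{local gap} is
\[
\sigma_j(G):=\min\{h_j(v)\mid v\in\vertices(\cC)\setminus F_j,\
v\in F_i\text{ for all }i\in I(G)\setminus\{j\}\},
\]
and we set
\[
a_G:=\sum_{j\in I(G)}\frac{a_j}{\sigma_j(G)}.
\]
\end{definition}

Faces of codimension at most two are always simple, and $a_{\cC}=0$. The
direction $a_G$ depends neither on the norm nor on the scaling of the $a_j$. For
$G\in\cS(\cC)$ we have
\begin{equation}\label{eq.subsets}
I\Big(\cC\cap\bigcap_{j\in J}F_j\Big)=J\qquad\text{for every }J\subseteq I(G).
\end{equation}
Indeed, by independence some $u\in\lin(\cC)$ has $\ip{a_j}{u}=0$ for $j\in J$ and
$\ip{a_j}{u}=1$ for $j\in I(G)\setminus J$. A short step along $u$ from a
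relative interior point of $G$ reaches a point of $\cC$ that lies in exactly the
facets indexed by $J$. In particular, the minimum defining $\sigma_j(G)$ is over
a nonempty set. Evidently $\sigma_j(G)\ge\sigma_j$.

\begin{theorem}\label{thm.main}
Suppose $\cC\subseteq\R^n$ is a polytope and the norm on $\R^n$ is arbitrary.
Then for every proper face $F$
\begin{equation}\label{eq.star}
\max_{\substack{G\in\faces(\cC)\\F\subseteq G\ne\cC}}
\frac{1}{\dist(\aff(G),\cC[G])}
=\max_{\substack{G\in\cS(\cC)\\F\subseteq G}}\dn{a_G}.
\end{equation}
Consequently,
\begin{equation}\label{eq.main}
\frac{1}{\Phi(\cC)}=\max_{G\in\cS(\cC)}\dn{a_G},
\end{equation}
and for every $F\in\faces(\cC)$
\begin{equation}\label{eq.local}
\frac{1}{\Phi(F,\cC)}\le
\max\{\dn{a_G}\mid G\in\cS(\cC),\ G\cap F\ne\emptyset\}.
\end{equation}
\end{theorem}

We do not claim equality in~\eqref{eq.local} when $F\ne\cC$.

The proof compares both sides of~\eqref{eq.star} with a third quantity. Call a
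direction $a$ \emph{spanning} if the vertices $v$ with $h_a(v)\le1$ affinely span
$\aff(\cC)$. Let $W(\cC)$ be the set of spanning directions. It is closed, being
a finite union of closed sets. For $G\in\cS(\cC)$ we have
\begin{equation}\label{eq.box}
\sum_{j\in I(G)}t_ja_j\in W(\cC)\cap N(G)
\qquad\text{whenever }0\le t_j\le1/\sigma_j(G)\text{ for all }j.
\end{equation}
To see this, let $v_j$ be a vertex attaining $\sigma_j(G)$. The height function
$\sum_jt_jh_j$ vanishes on $G$ and is at most one at each $v_j$. For
$i,j\in I(G)$ we have $h_i(v_j)\ne0$ exactly when $i=j$. Thus $G$ and the $v_j$
span an affine space of dimension $\dim(G)+|I(G)|=\dim(\cC)$.

The first lemma shows that a long spanning direction forces a short distance. Its
Euclidean consequence $\Phi(\cC)\le1/\dn{a}$ can also be read from the definition
of the pyramidal width in~\cite{LJ}. The cancellation step in the proof follows
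an idea of Pe\~na and Rodr\'iguez~\cite{PR}.

\begin{lemma}\label{lem.short}
Suppose $F$ is a proper face and $0\ne a\in W(\cC)\cap N(F)$. Then some proper
face $G\supseteq F$ satisfies $\dist(\aff(G),\cC[G])\le1/\dn{a}$.
\end{lemma}
\begin{proof}
Translate $\cC$ so that the origin is in the relative interior of $F$. Then
$h_a=\ip{a}{\cdot}$, and the cone generated by $\cC$ is
\[
T=\{x\in\lin(\cC)\mid\ip{a_j}{x}\ge0\text{ for all }j\in I(F)\}.
\]
Let $S$ be the set of vertices of height at most one. Pick $u\in\lin(\cC)$ with
$\|u\|=1$ and $\ip{a}{u}=\dn{a}$, and consider the problem
\[
\max\{t\mid tu=q-p,\ q\in\conv(S),\ p\in T\}.
\]
The polyhedron $\conv(S)-T$ contains $\conv(S)-\conv(S)$, which is a neighborhood
of the origin in $\lin(\cC)$ because $a$ is spanning. Hence some $t>0$ is
feasible. Since $a$ is nonnegative on $T$, every feasible $t$ satisfies
$t\dn{a}=\ip{a}{q}-\ip{a}{p}\le1$. Thus there is an optimal solution $(t,p,q)$,
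and $0<t\le1/\dn{a}$.

Let $J:=\{j\in I(F)\mid\ip{a_j}{p}=0\}$ and $G:=\cC\cap\bigcap_{j\in J}F_j$. Then
$G\supseteq F$. Also $p\in\aff(G)$, since $G$ contains the origin and a small
positive multiple of $p$.

Write $q$ as a convex combination of points of $S$, and suppose that some
$v\in S\cap G$ has positive weight. Then for small $\varepsilon>0$
\[
q':=\frac{q-\varepsilon v}{1-\varepsilon}\in\conv(S),\qquad
p':=\frac{p-\varepsilon v}{1-\varepsilon}\in T,\qquad
q'-p'=\frac{t}{1-\varepsilon}\,u.
\]
This contradicts the optimality of $t$. Therefore $G\ne\cC$ and $q\in\cC[G]$, so
that $\dist(\aff(G),\cC[G])\le\|q-p\|=t$.
\end{proof}

The second lemma is the heart of the proof. It shows that extreme spanning
directions expose simple faces.

\begin{lemma}\label{lem.extreme}
For every proper face $F$,
\[
\conv\big(W(\cC)\cap N(F)\big)=\conv\{a_G\mid G\in\cS(\cC),\ F\subseteq G\}.
\]
\end{lemma}
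\begin{proof}
The inclusion $\supseteq$ follows from~\eqref{eq.box}. The set
$K:=W(\cC)\cap N(F)$ is closed, and it is bounded by Lemma~\ref{lem.short}. It
thus suffices to show that every extreme point $a$ of $\conv(K)$ has the stated
form. Such a point belongs to $K$. Let
$G:=\{x\in\cC\mid h_a(x)=0\}\supseteq F$. We show that $G$ is simple and $a=a_G$.

If $G=\cC$ then $a=0=a_{\cC}$. Otherwise put $k:=\dim(\cC)-\dim(G)$ and translate
$\cC$ so that the origin is in the relative interior of $G$. Since $a$ is
spanning, there are vertices $v_1,\dots,v_k$ of height at most one that together
with $G$ span $\lin(\cC)$. Let $b_i$ be the direction that equals one at $v_i$
and vanishes on $G$ and at every $v_l$ with $l\ne i$.

Fix $i\in[k]$, and let $\Lambda$ be the closed interval of all $t\in\R$ such that
$a+tb_i$ is nonnegative on $\cC$. Since $a$ is positive at every vertex outside
$G$, zero is an interior point of $\Lambda$. For $t\in\Lambda$ the direction
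$a+tb_i$ lies in $N(G)\subseteq N(F)$, and its height function is
$\ip{a+tb_i}{\cdot}$. The vertices of $G$ and the $v_l$ with $l\ne i$ have
heights independent of $t$, and they affinely span the hyperplane $\ker(b_i)$ of
$\lin(\cC)$. Hence for $t\in\Lambda$
\begin{equation}\label{eq.test}
a+tb_i\in K\quad\text{if some vertex $w$ has }
\ip{b_i}{w}\ne0\text{ and }\ip{a+tb_i}{w}\le1.
\end{equation}
Taking $w=v_i$ shows that $a+tb_i\in K$ for all $t<0$ close to zero. As $a$ is
extreme, $a+tb_i\notin K$ for every $t>0$. This has two consequences.
\begin{itemize}
\item[(i)] \emph{Every vertex $w$ with $\ip{b_i}{w}\ne0$ has $\ip{a}{w}\ge1$.}
Otherwise \eqref{eq.test} would apply for small $t>0$.
\item[(ii)] \emph{The direction $b_i$ is nonnegative on $\cC$.} Otherwise
$\Lambda$ would have a finite right endpoint $t>0$. At that endpoint some vertex
$w$ with $\ip{b_i}{w}<0$ has $\ip{a+tb_i}{w}=0$, and \eqref{eq.test} would apply
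again.
\end{itemize}

Let $T$ be the cone generated by $\cC$. Since (ii) holds for every $i\in[k]$,
\[
T\subseteq\{x\in\lin(\cC)\mid\ip{b_i}{x}\ge0,\ i\in[k]\}
=\operatorname{span}(G)+\operatorname{cone}\{v_1,\dots,v_k\}\subseteq T.
\]
So $T$ has exactly $k$ facets, exposed by $b_1,\dots,b_k$. The facets of $T$
correspond to the facets of $\cC$ that contain $G$. Hence $G$ is simple, and
after renumbering and rescaling we may assume that $I(G)=[k]$ and $a_i=b_i$.

By (i), $\ip{a}{v_i}=1$ for each $i$, and thus $a=b_1+\cdots+b_k$. Any vertex $w$
admissible in the definition of $\sigma_i(G)$ therefore has
$\ip{b_i}{w}=\ip{a}{w}$, and this number is at least one by (i). The vertex $v_i$
is admissible and attains one. Thus $\sigma_i(G)=1$ for all $i$, and $a=a_G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The inequality $\ge$ in~\eqref{eq.star} follows from~\eqref{eq.box} and
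Lemma~\ref{lem.short}.

For the reverse inequality, let $G\supseteq F$ be a proper face. The polyhedron
$Q(G)$ is nonempty. It contains no line, because the direction of such a line
would be constant on $\vertices(\cC)$. Let $a$ be a vertex of $Q(G)$. The
vertices of $\cC$ with $h_a(v)\in\{0,1\}$ affinely span $\aff(\cC)$. Otherwise
some direction $b\ne0$ would be constant on them, and $a\pm\varepsilon b\in Q(G)$
for small $\varepsilon>0$. Thus $a\in W(\cC)\cap N(F)$. Now
Lemma~\ref{lem.basic}(b), Lemma~\ref{lem.extreme}, and convexity of the norm give
\[
\frac{1}{\dist(\aff(G),\cC[G])}\le\dn{a}
\le\max\{\dn{a_H}\mid H\in\cS(\cC),\ F\subseteq H\}.
\]
This proves~\eqref{eq.star}.

Finally, let $F$ be any face and apply~\eqref{eq.star} to each vertex of $F$. It
follows that the right-hand side of~\eqref{eq.local} is the maximum of
$1/\dist(\aff(G),\cC[G])$ over the proper faces $G$ that meet $F$. Thus
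Lemma~\ref{lem.basic}(a) yields~\eqref{eq.local}, with equality when $F=\cC$.
\end{proof}

Letting $F$ range over the vertices in Lemma~\ref{lem.extreme} shows that one
polytope of directions encodes the facial distance in all norms at once.

\begin{corollary}\label{cor.omega}
The polytope $\Omega(\cC):=\conv\{a_G\mid G\in\cS(\cC)\}$ equals $\conv(W(\cC))$,
and in every norm
\[
\frac1{\Phi(\cC)}=\max_{a\in\Omega(\cC)}\dn{a}=\max_{a\in W(\cC)}\dn{a}.
\]
\end{corollary}

Next, let $\delta_j:=\dist(\aff(F_j),\cC[F_j])=\sigma_j/\dn{a_j}$. The number
$\delta(\cC):=\min_j\delta_j$ is the \emph{vertex-facet distance}~\cite{BS,RS}.
It is known that $1/\sum_{j=1}^m\delta_j^{-1}\le\Phi(\cC)\le\delta(\cC)$; see
\cite[Corollary 4.2]{PW} and \cite[Proposition 2.22]{RS}.
Theorem~\ref{thm.main} shortens this sum to the facets through one simple face.
Recall that a simplicial polytope is \emph{flag} if every set of pairwise
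adjacent vertices lies in a facet.

\begin{corollary}
Let $s(\cC)$ be the largest codimension of a simple face. In every norm,
\[
\frac{1}{\Phi(\cC)}\le\max_{G\in\cS(\cC)}\sum_{j\in I(G)}\frac1{\delta_j}
\le\frac{s(\cC)}{\delta(\cC)}.
\]
In particular, $\delta(\cC)/2\le\Phi(\cC)\le\delta(\cC)$ for flag simplicial
polytopes of any dimension.
\end{corollary}
\begin{proof}
The first statement follows from~\eqref{eq.main}, the triangle inequality, and
$\sigma_j(G)\ge\sigma_j$. Suppose $\cC$ is simplicial and $s(\cC)\ge3$.
By~\eqref{eq.subsets} there is a simple face $G$ of codimension three. Let
$v_1,v_2,v_3$ attain its local gaps. Any two of them lie in a facet together with
$G$, so the points of $\vertices(G)\cup\{v_1,v_2,v_3\}$ are pairwise adjacent. No
facet contains them all, and hence $\cC$ is not flag.
\end{proof}

\section{Products}\label{sec.product}

Theorem~\ref{thm.product} below removes all assumptions on the norm from
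\cite[Theorem 3.1]{PW}. In this generality the numbers $\Phi(\cC_i)$ do not
determine the facial distance of the product. For example, give $\R^{n\times k}$
the spectral norm and let the $i$-th column range over $[0,u_i]$ for a unit
vector $u_i$. Each factor has facial distance one. The product is a Euclidean
cube with $\Phi=1/\sqrt k$ if the $u_i$ are equal, and an $\ell_\infty$ cube with
$\Phi=1/k$ if they are orthonormal. The polytopes $\Omega(\cC_i)$ carry the
missing information.

\begin{theorem}\label{thm.product}
Suppose $\cC=\cC_1\times\cdots\times\cC_k$ for polytopes $\cC_i\subseteq\R^{n_i}$
of positive dimension, and the norm on $\R^{n_1+\cdots+n_k}$ is arbitrary. Then
$\Omega(\cC)=\Omega(\cC_1)\times\cdots\times\Omega(\cC_k)$ and
\begin{equation}\label{eq.prod}
\frac1{\Phi(\cC)}=\max_{G_i\in\cS(\cC_i)}\dn{(a_{G_1},\dots,a_{G_k})}.
\end{equation}
Moreover, for every face $H=H_1\times\cdots\times H_k$ of $\cC$,
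\begin{equation}\label{eq.prod.local}
\frac1{\Phi(H,\cC)}=\max_{G_i\in\faces(H_i)}\ \min_{b_i\in Q(G_i)}
\dn{(b_1,\dots,b_k)},
\end{equation}
where $Q(G_i)$ is taken with respect to $\cC_i$.
\end{theorem}
\begin{proof}
Each facet of $\cC$ arises by replacing one factor with one of its facets, and it
is exposed by the corresponding direction padded with zeros. Hence
$G=G_1\times\cdots\times G_k$ is simple if and only if every $G_i$ is. For a
facet coming from $\cC_i$, a vertex $(v_1,\dots,v_k)$ is admissible in the local
gap at $G$ exactly when $v_i$ is admissible at $G_i$ and $v_l\in G_l$ for
$l\ne i$. Thus the local gaps agree and $a_G=(a_{G_1},\dots,a_{G_k})$. This gives
the identity for $\Omega(\cC)$, and \eqref{eq.prod} follows from~\eqref{eq.main}.

For $b=(b_1,\dots,b_k)$ we have $h_b(x)=\sum_ih_{b_i}(x_i)$. Hence
$Q(G)\supseteq Q(G_1)\times\cdots\times Q(G_k)$ for every face $G$. The reverse
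inclusion follows by testing the vertices that leave $G$ in one block only. Now
Lemma~\ref{lem.basic} gives~\eqref{eq.prod.local}, since the term $G=\cC$, if
present, is zero.
\end{proof}

To recover \cite[Theorem 3.1]{PW}, suppose $\|x\|=\nu(\|x_1\|,\dots,\|x_k\|)$ for
a norm $\nu$ that is monotone in the absolute values of the coordinates. Then
$\dn{b}=\nu^*(\|b_1\|^*_{\cC_1},\dots,\|b_k\|^*_{\cC_k})$. The maximum and the
minimum in~\eqref{eq.prod.local} can thus be taken block by block, and the result
is $\nu^*(1/\Phi(H_1,\cC_1),\dots,1/\Phi(H_k,\cC_k))$.

\section{Linear transformations and Minkowski sums}\label{sec.linear}

For a nonsingular matrix $A$, \cite[Corollary 5.2]{PW} determines $\Phi(A(\cC))$
up to the factor $\|A\|\|A^{-1}\|$. Theorem~\ref{thm.main} gives the exact value.

\begin{corollary}
Suppose $A\in\R^{n\times n}$ is nonsingular and $\cD=A(\cC)$. Then
\[
\Omega(\cD)=A^{-\mathsf T}\Omega(\cC)\qquad\text{and}\qquad
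\frac1{\Phi(\cD)}=\max_{G\in\cS(\cC)}\|A^{-\mathsf T}a_G\|^*_{\cD}.
\]
\end{corollary}
\begin{proof}
The height of $Ax\in\cD$ in the direction $A^{-\mathsf T}a$ equals $h_a(x)$.
Hence $W(\cD)=A^{-\mathsf T}W(\cC)$, and Corollary~\ref{cor.omega} applies.
\end{proof}

The sum of two nearly parallel unit segments has arbitrarily small facial
distance. In contrast, the facial distance is superadditive, and hence concave,
on polytopes with a fixed normal fan.

\begin{theorem}
Suppose the polytopes $\cC,\cD\subseteq\R^n$ have the same normal fan. Then in
every norm
\[
\Phi(\cC+\cD)\ge\Phi(\cC)+\Phi(\cD).
\]
\end{theorem}
\begin{proof}
The polytopes $\cC$, $\cD$, and $\cC+\cD$ share the subspace $\lin(\cC)$, the
directions $a_j$, and the index sets of their faces. Each vertex of $\cC+\cD$ is
the sum of the corresponding vertices of $\cC$ and $\cD$, and their heights add.
Let $I$ be the index set of a simple face, and let $\alpha_j,\beta_j,\gamma_j$ be
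its local gaps in $\cC,\cD,\cC+\cD$ respectively. It follows that
$\gamma_j\ge\alpha_j+\beta_j$.

Put $\theta:=\Phi(\cC)/(\Phi(\cC)+\Phi(\cD))$. By the Cauchy--Schwarz inequality,
\[
\frac1{\gamma_j}\le\frac1{\alpha_j+\beta_j}
\le\frac{\theta^2}{\alpha_j}+\frac{(1-\theta)^2}{\beta_j}.
\]
Thus $1/\gamma_j=\theta^2s_j+(1-\theta)^2t_j$ for some $s_j\in[0,1/\alpha_j]$ and
$t_j\in[0,1/\beta_j]$. By~\eqref{eq.box}, $\sum_js_ja_j\in W(\cC)$ and
$\sum_jt_ja_j\in W(\cD)$. Corollary~\ref{cor.omega} now gives
\[
\Big\|\sum_{j\in I}\frac{a_j}{\gamma_j}\Big\|^*_{\cC}
\le\frac{\theta^2}{\Phi(\cC)}+\frac{(1-\theta)^2}{\Phi(\cD)}
=\frac1{\Phi(\cC)+\Phi(\cD)}.
\]
To finish, apply~\eqref{eq.main} to $\cC+\cD$.
\end{proof}

\section{Examples}\label{sec.examples}

Suppose $\cC=\{x\mid Ax=b,\ x\ge0\}$ has $0/1$ vertices, that is, $\cC$ is
simplex-like in the sense of~\cite{GM}. Each facet is then exposed by a
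coordinate vector, and all local gaps equal one. So~\eqref{eq.main} only requires
identifying the simple faces. Our first two examples are of this kind. The other
three use the Euclidean norm.

\begin{example}[Birkhoff polytope in any norm]
Let $\cC$ be the polytope of doubly stochastic $n\times n$ matrices, $n\ge3$. Its
facets are given by $x_{ij}=0$. A face $G$ is determined by its support
$H\subseteq K_{n,n}$, which can be any nonempty union of perfect matchings, and
$I(G)$ is the complement of $H$.

The matrices orthogonal to $\lin(\cC)$ are those of the form $(y_i-z_j)_{ij}$. So
$G$ is simple if and only if no nonzero matrix of this form vanishes on $H$, that
is, if and only if $H$ is connected. The $0/1$ matrices $M$ of these connected
supports are the \emph{fully indecomposable} ones. We have
$a_G=\one\one^{\mathsf T}-M$, which equals $-M$ as a direction. Therefore, in
every norm,
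\[
\frac1{\Phi(\cC)}=
\max\{\dn{M}\mid M\in\{0,1\}^{n\times n}\text{ fully indecomposable}\}.
\]
For the Frobenius norm, $\Phi(\cC)=\lfloor n^2/4\rfloor^{-1/2}$ by
\cite[Proposition 3.1]{DMPW}. Consider instead the entrywise $\ell_p$ norm, with
$n$ even and $1/p+1/q=1$. Every $0/1$ matrix satisfies
$\dn{M}\le\|M-\frac12\one\one^{\mathsf T}\|_q=n^{2/q}/2$. The circulant with
$n/2$ consecutive diagonals of ones is fully indecomposable. It attains this
bound, as one sees by pairing it with $2M-\one\one^{\mathsf T}\in\lin(\cC)$.
Hence
\[
\Phi(\cC)=2n^{2/p-2}\qquad\text{for all }p\in[1,\infty].
\]
\end{example}

\begin{example}[stochastic matrices in the spectral norm]
Let $\cC\subseteq\R^{n\times k}$ be the product of $k$ standard simplices, one
for each column, where $n$ is a power of two and $k<n$. Under the spectral norm,
$\dn{M}$ is the nuclear norm of $(I-\one\one^{\mathsf T}/n)M$. The maximum
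in~\eqref{eq.prod} ranges over the $0/1$ matrices with no column of ones. Each
centered column has length at most $\sqrt n/2$, so $\dn{M}\le k\sqrt n/2$.
Equality holds when $2M-\one\one^{\mathsf T}$ consists of $k$ nonconstant columns
of the Sylvester--Hadamard matrix. Thus $\Phi(\cC)=2/(k\sqrt n)$.
\end{example}

\begin{example}[$k$-sparse polytope]
Let $\cC=\{x\in\R^n\mid\|x\|_\infty\le1,\ \|x\|_1\le k\}$ for an integer
$2\le k\le n-2$. Its vertices are the $\{0,\pm1\}$ vectors with exactly $k$
nonzero entries. The facets $\pm x_i\le1$ have gap one, and the facets
$\ip{s}{x}\le k$, $s\in\{\pm1\}^n$, have gap two.

Let $x$ be a relative interior point of a simple face $G$. By symmetry assume
that $x_1\ge\cdots\ge x_n\ge0$, with $r$ entries equal to one and $z$ entries
equal to zero. If $\|x\|_1<k$ then $\|a_G\|^2\le r\le k-1$. If $\|x\|_1=k$ then
$2^z$ sign vectors are active, so independence forces $z\le1$ and therefore
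$r\le k-1$. For $z=0$ the gaps give $\|a_G\|^2\le n/4+2r$.

For $z=1$ the local gaps equal the gaps. Indeed, for the facet $x_i\le1$ use a
$0/1$ vertex with $v_i=v_n=0$ and ones on $[r]\setminus\{i\}$. For the two sign
facets use vertices with $v_n=\pm1$, ones on $[r]$, and all other entries
nonnegative. Thus $-a_G=\one_{[r]}+\one_{[n-1]}$ and $\|a_G\|^2=n-1+3r$. The
point $(1,\dots,1,\frac1{n-k},\dots,\frac1{n-k},0)$ with $k-1$ ones gives a
simple face with $r=k-1$. Consequently,
\[
\Phi(\cC)=\frac1{\sqrt{n+3k-4}}.
\]
\end{example}

The last two examples use the classical facet descriptions of these polytopes and
the standard uncrossing identities; see~\cite{ELP,Sch}. For $S\subseteq[n]$, let
$E(S)$ be the set of edges of $K_n$ inside $S$ and $\partial S$ the set of edges
leaving $S$. Let $x(S:T)$ be the total weight of the edges between disjoint sets
$S$ and $T$.

\begin{example}[spanning tree polytope]\label{ex.tree}
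Let $\cC$ be the spanning tree polytope of $K_n$, $n\ge4$, and let
$N=\binom n2$. We show that
\[
\frac1{\Phi(\cC)}=\frac{n^2}{6}+O(n).
\]
Here $\lin(\cC)=\one^\perp$. The facets are $x_e\ge0$ and
$g_S(x):=|S|-1-x(E(S))\ge0$ for $2\le|S|\le n-1$. All gaps are at least one.

\medskip\noindent\emph{Step 1: reduction to laminar families.}
If $S$ and $T$ intersect and are not nested, then
\[
g_S+g_T=g_{S\cap T}+g_{S\cup T}+x(S\setminus T:T\setminus S).
\]
All terms are nonnegative on $\cC$, so the facets of $S$ and $T$ meet inside a
third facet $x_e=0$. By~\eqref{eq.subsets}, they cannot both contain a simple
face. Thus for every simple face $G$ there is a laminar family $\cL$ with
\[
a_G=\sum_et_e\one_{\{e\}}-\sum_{S\in\cL}t_S\one_{E(S)},\qquad t_e,t_S\in[0,1].
\]
The first sum has norm at most $n$. The norm of the second is convex in $(t_S)$,
so it is largest at a $0/1$ point. For the upper bound it therefore suffices to
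consider $y=\sum_{S\in\cL}\one_{E(S)}$ with $\cL$ laminar.

\medskip\noindent\emph{Step 2: upper bound.}
For $j\ge1$ let $m_j:=|\{e\mid y_e\ge j\}|$. Then $m_j=\sum\binom{|S|}2$, summed
over the members $S$ of depth $j$ in $\cL$. The members of depth $j+1$ inside $S$
are disjoint proper subsets of $S$, so they miss at least $|S|-1$ edges of
$E(S)$.

Let $\phi(m):=\sqrt{2m+1/4}-1/2$, the inverse of $t\mapsto t(t+1)/2$. This
function is concave and vanishes at zero, so it is subadditive. Since
$\phi(\binom{|S|}2)=|S|-1$, we get $m_{j+1}\le m_j-\phi(m_j)$. Hence
$\phi(m_{j+1})\le\phi(m_j)-1$ whenever $m_j\ge1$.

The $r$-th largest entry of $y$ is $y_{(r)}=|\{j\mid\phi(m_j)\ge\phi(r)\}|$. So
for $r<r'$
\[
0\le y_{(r)}-y_{(r')}\le\phi(r')-\phi(r)+1\le\sqrt{2r'}-\sqrt{2r}+1.
\]
It follows that
\[
(\dn{y})^2=\frac1N\sum_{r<r'}(y_{(r)}-y_{(r')})^2
\le2N^2\!\!\iint\limits_{0<s<t<1}\!\!(\sqrt t-\sqrt s)^2\,ds\,dt+O(n^3)
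=\frac{n^4}{36}+O(n^3).
\]

\medskip\noindent\emph{Step 3: lower bound.}
Let $a_{ij}:=\max(i,j)$, so that $h_a=\sum_{k=2}^{n-1}g_{[k]}$. Every tree in
which each $k\ge2$ has exactly one smaller neighbor has height zero. Replacing
$\{1,k\}$ with $\{k,k+1\}$ in the star centered at $1$ gives a tree of height
one. If a weight vector $c$ is constant on all these trees, then $c_{jk}=c_{1k}$
for $j<k$ and $c_{1k}=c_{k,k+1}$ for $2\le k<n$. So $c$ is a multiple of $\one$,
and hence $a\in W(\cC)$.

The $r$-th smallest entry of $a$ is $\sqrt{2r}+O(1)$. The computation in Step 2
thus gives $(\dn{a})^2=n^4/36+O(n^3)$, and Corollary~\ref{cor.omega} completes
the proof.
\end{example}

\begin{example}[perfect matching polytope]\label{ex.matching}
Let $\cC$ be the perfect matching polytope of $K_n$, where $n\ge6$ is even. We
show that
\[
\frac1{\Phi(\cC)}=\frac{n^2}{12\sqrt5}+O(n).
\]
So the facial distance is smaller by a factor of order $n$ than in the bipartite
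case. Here $\lin(\cC)$ is the kernel of the vertex-edge incidence matrix $B$ and
has dimension $\binom n2-n$. The facets are $x_e\ge0$ and
$g_S(x):=x(\partial S)-1\ge0$, one for each cut whose shores $S$ and
$[n]\setminus S$ are odd and have size at least three. Since $g_S$ is even at the
vertices, its gap is at least two.

\medskip\noindent\emph{Step 1: reduction to noncrossing cuts.}
Two cuts \emph{cross} if each shore of one meets each shore of the other. In that
case we can choose shores $S,T$ with $|S\cap T|$ odd, and then
\[
g_S+g_T=g_{S\cap T}+g_{S\cup T}+2x(S\setminus T:T\setminus S).
\]
As in Example~\ref{ex.tree}, for the upper bound it suffices to consider
$y=\frac12\sum_{\partial S\in\cL}\one_{\partial S}$, where $\cL$ is a family of
pairwise noncrossing facet-defining cuts.

\medskip\noindent\emph{Step 2: counting.}
Let $\mathcal F$ be the set of all shores of cuts in $\cL$. For $U\in\mathcal F$
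and $3\le k\le|U|$ we claim that
\begin{equation}\label{eq.count}
|\{S\in\mathcal F\mid S\subseteq U,\ |S|\ge k\}|\le(|U|-k+2)/2.
\end{equation}
The sets counted form a laminar family. Let $S_1,\dots,S_r$ be its maximal
members other than $U$. The case $r=0$ is clear. Otherwise, by induction on
$|U|$, it suffices to check that $|U|-\sum_i|S_i|+(r-1)(k-2)\ge2$. This is
immediate for $r\ge3$, and it follows from parity for $r=1,2$.

Next consider the cuts in $\cL$ whose shores both have size at least $k$, and let
$U$ be a largest shore among them. Each of these cuts has a shore inside $U$, and
$|U|\le n-k$. By~\eqref{eq.count} there are at most $n/2-k+1$ of them. Thus, if
$k_1\ge k_2\ge\cdots$ are the sizes of the smaller shores of the cuts in $\cL$,
\begin{equation}\label{eq.count2}
k_i\le n/2-i+1\qquad\text{and}\qquad|\cL|\le n/2.
\end{equation}

\medskip\noindent\emph{Step 3: upper bound.}
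Put $z_S:=\one_S-(|S|/n)\one$ and
$Z:=\sum_{\partial S\in\cL}z_Sz_S^{\mathsf T}$. The choice of shore does not
affect $Z$. We have $y_{ij}=(Z_{ii}+Z_{jj})/2-Z_{ij}$, so $-y$ and
$\zeta:=(Z_{ij})_{i<j}$ are the same direction. Since $Z\one=0$, the entries of
$B\zeta$ are $-Z_{ii}=O(n)$. As $BB^{\mathsf T}\succeq(n-2)I$, the component of
$\zeta$ orthogonal to $\lin(\cC)$ has squared length $O(n^2)$. Therefore
\begin{equation}\label{eq.frob}
(\dn{y})^2=\tfrac12\|Z\|_F^2+O(n^3),\qquad
\|Z\|_F^2=\sum_{\partial S,\partial U\in\cL}\ip{z_S}{z_U}^2.
\end{equation}
Every ordered pair of cuts in $\cL$ has shores $S\subseteq U$, and then
$\ip{z_S}{z_U}=|S|(n-|U|)/n$. By~\eqref{eq.count}, the $i$-th largest shore
inside $U$ has size at most $|U|-2(i-1)$. So the squared sizes of these shores
add up to at most $|U|^3/6+O(n^2)$. Together with~\eqref{eq.count2} this gives
\begin{align*}
\|Z\|_F^2
&\le\sum_{U\in\mathcal F}\frac{|U|^3(n-|U|)^2}{6n^2}+O(n^3)
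=\sum_i\frac{k_i^2(n-k_i)^2}{6n}+O(n^3)\\
&\le\sum_{k=1}^{n/2}\frac{k^2(n-k)^2}{6n}+O(n^3)
=\frac{n^4}{360}+O(n^3).
\end{align*}
Hence $(\dn{y})^2\le n^4/720+O(n^3)$.

\medskip\noindent\emph{Step 4: lower bound.}
Let $\cL$ consist of the $n/2-2$ cuts $\partial[k]$, $k=3,5,\dots,n-3$. Then
\[
\|Z\|_F^2=\frac{n^4}{2}\iint\limits_{0<s<t<1}s^2(1-t)^2\,ds\,dt+O(n^3)
=\frac{n^4}{360}+O(n^3).
\]
By~\eqref{eq.frob} and Corollary~\ref{cor.omega}, it remains to show that $y$ is
spanning. Its height function is $\frac12\sum_kg_{[k]}$.

Split $[n]$ into the blocks $\{1\},\{2,3\},\dots,\{n-2,n-1\},\{n\}$. Let $j'$ be
the other element of the block of $j$, with $n':=n$. Represent each edge
$\{i,j\}$, $i<j$, between different blocks by the arc $i\to j'$. A matching has
height zero exactly when it crosses each boundary between consecutive blocks
once. This happens exactly when its arcs form a path from $1$ to $n$ and the
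skipped blocks are matched internally.

The digraph is acyclic, it has $n$ nodes and $\binom n2-(n/2-1)$ arcs, and every
arc lies on a path from $1$ to $n$. Its path polytope therefore has dimension
\[
\binom n2-(n/2-1)-n+1=\dim(\cC)-(n/2-2).
\]
So the matchings of height zero span an affine space of at least this dimension.

Finally, for $k=3,5,\dots,n-3$, match $k-2,k-1,k$ to $k+1,k+2,k+3$ and match the
other vertices in consecutive pairs. This matching has $g_{[k]}=2$ and
$g_{[l]}=0$ for all other odd $l$. These $n/2-2$ matchings have height one and
supply the missing dimensions. Thus $y\in W(\cC)$.
\end{example}

\begin{remark}
Let $v$ be a vertex of a $d$-dimensional polytope $\cC$, and choose $d$ further
vertices that span $\aff(\cC)$ together with $v$. Every facet through $v$ misses
one of them, so $\sum_{j\in I(v)}h_j/\sigma_j\ge|I(v)|/d$ at one of them. Hence
the lower bound on $\Phi(\cC)$ given by~\eqref{eq.PW} is at most
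$d\diam(\cC)/|I(v)|$. In the last three examples some vertex lies in at least
$2^{n-k}$, $2^{n-1}-2$, and $2^{n/2-1}-2$ facets respectively.
\end{remark}

\section{Upper bound on the facial distance in other norms}\label{sec.upper}

Pe\~na and Wirth~\cite{PW} conjectured that $\Phi(\cC)/\diam(\cC)=O(1/\sqrt d)$
for $d$-dimensional polytopes in Euclidean space. Deza et al.~\cite{DMPW} proved
this with the sharp constant. Corollary~\ref{cor.omega} yields a version for
every norm. As in their proof, each sign below uses up two dimensions. Unlike
there, the vectors $u_i$ do not depend on the earlier signs.

\begin{proposition}\label{prop.upper}
Suppose $\dim(\cC)=d$ and $r=\lceil d/2\rceil$. There exist
$u_1,\dots,u_r\in\cC-\cC$ such that in every norm
\[
\Phi(\cC)\le\frac1r\,\E\Big\|\sum_{i=1}^r\varepsilon_iu_i\Big\|,
\]
where $\varepsilon$ is uniformly distributed on $\{\pm1\}^r$.
\end{proposition}
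\begin{proof}
If $d$ is even, replace $\cC$ with a facet. This preserves $r$ and cannot
decrease $\Phi$. So assume $d=2r-1$. We construct the $u_i$ together with
directions $a(\varepsilon)\in W(\cC)$ such that
\begin{equation}\label{eq.signs}
\E\big[\varepsilon_i\ip{a(\varepsilon)}{u_i}\big]\ge1\qquad\text{for }i\in[r].
\end{equation}
The result then follows by summing over $i$ and using
$\dn{a(\varepsilon)}\le1/\Phi(\cC)$.

If $\cC=[v,w]$, take $u_1=w-v$ and $\ip{a(\varepsilon)}{u_1}=\varepsilon_1$. For
$r>1$, let $G=F_1\cap F_2$ be a face of codimension two. Induction applied to $G$
provides $u_1,\dots,u_{r-1}$ and directions
$b=b(\varepsilon_1,\dots,\varepsilon_{r-1})\in W(G)$. Let $v_1$ maximize $h_1$ on
$F_2$, and let $v_2$ maximize $h_2$ on $F_1$. Rescale so that
$h_1(v_1)=h_2(v_2)=1$, and put $u_r:=v_1-v_2$.

Extend the height function of $b$ on $G$ to an affine function $g$ on
$\aff(\cC)$. By adding multiples of $h_1$ and $h_2$, we may assume that the
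minimum of $g$ over $\vertices(F_j)\setminus G$ is zero for $j=1,2$. Choose $t_j$
so that the minimum of $g+t_jh_j$ over $\vertices(\cC)\setminus F_j$ is one. Some
vertex of $F_{3-j}$ has $g=0$ and $0<h_j\le1$, so $t_j\ge1$.

The function $g+t_jh_j$ has minimum zero on $\cC$. It is at most one on a set of
vertices that spans $G$, at a vertex of $F_j\setminus G$, and at a vertex outside
$F_j$. Its linear part $c_j$ therefore belongs to $W(\cC)$. Both $c_1$ and $c_2$
agree with $b$ on $\lin(G)$, and $\ip{c_1-c_2}{u_r}=t_1+t_2\ge2$. Thus
\eqref{eq.signs} holds if we set $a(\varepsilon):=c_1$ when $\varepsilon_r=1$ and
$a(\varepsilon):=c_2$ when $\varepsilon_r=-1$.
\end{proof}

For the $\ell_p$ norm with $1\le p\le2$ we have
$\E\|\sum_i\varepsilon_iu_i\|_p^p\le\sum_i\|u_i\|_p^p$. Hence
Proposition~\ref{prop.upper} gives
\[
\frac{\Phi(\cC)}{\diam(\cC)}\le\lceil d/2\rceil^{1/p-1}.
\]
This bound is sharp for every odd $d$. Indeed, the standard simplex in $\R^{d+1}$
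has diameter $2^{1/p}$. Its directions $a_G$ are $0/1$ vectors, so
$\dn{a_G}\le\|a_G-\frac12\one\|^*=\frac12(d+1)^{1-1/p}$, and \eqref{eq.main}
gives $\Phi\ge2(d+1)^{1/p-1}$.

\begin{thebibliography}{99}
\bibitem{BS} A.~Beck and S.~Shtern. Linearly convergent away-step conditional
gradient for non-strongly convex functions. \emph{Mathematical Programming},
164:1--27, 2017.

\bibitem{DMPW} A.~Deza, D.~Mart\'inez-Rubio, J.~Pe\~na, and E.~Wirth. Facial
distance and diameter. arXiv:2609.32440, 2026.

\bibitem{ELP} J.~Edmonds, L.~Lov\'asz, and W.~R.~Pulleyblank. Brick
decompositions and the matching rank of graphs. \emph{Combinatorica},
2:247--274, 1982.

\bibitem{GM} D.~Garber and O.~Meshi. Linear-memory and decomposition-invariant
linearly convergent conditional gradient algorithm for structured polytopes.
\emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem{GMP} S.~Gupta, H.~Mortagy, and S.~Pokutta. A unifying perspective on
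descent directions for constrained minimization and switching criteria.
arXiv:2006.08426.

\bibitem{IMCWP} G.~Iommazzo, D.~Mart\'inez-Rubio, F.~Criado, E.~Wirth, and
S.~Pokutta. Linear convergence of the Frank--Wolfe algorithm over product
polytopes. arXiv:2505.11259, 2025.

\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of
Frank--Wolfe optimization variants. \emph{Advances in Neural Information
Processing Systems} 28, 2015.

\bibitem{PR} J.~Pe\~na and D.~Rodr\'iguez. Polytope conditioning and linear
convergence of the Frank--Wolfe algorithm. \emph{Mathematics of Operations
Research}, 44:1--18, 2019.

\bibitem{PW} J.~Pe\~na and E.~Wirth. Calculus of the facial distance.
arXiv:2608.28971, 2026.

\bibitem{RS} L.~Rademacher and C.~Shu. The smoothed complexity of Frank--Wolfe
methods via conditioning of random matrices and polytopes. arXiv:2009.12685,
2020.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and
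Efficiency}. Springer, 2003.

\bibitem{WPP} E.~Wirth, J.~Pe\~na, and S.~Pokutta. Fast convergence of
Frank--Wolfe algorithms on polytopes. \emph{Mathematics of Operations Research},
51:1463--1485, 2026. arXiv:2406.18789.
\end{thebibliography}

\end{document}
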